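\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\env}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TSP}{\operatorname{TSP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\CSQ}{\mathrm{CSQ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Separate Queues Bound in Dynamic Vehicle Routing:\\
A Short Proof for the Sampled Delay, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit dynamic vehicle routing with $m$ priority classes.
Pavone, Smith, Bullo and Frazzoli state that their Separate Queues policy is
within a factor $2m^2$ of optimal in heavy load. Their argument computes delay
from the queue lengths sampled when a class is selected, and takes a
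single-class travel estimate of Xu as given. On the same two premises, we
prove the factor $2m^2$ by one scalar contraction, with no linear program,
auxiliary systems or eigenvalues. We then show that the first premise cannot
be dropped: for the delay that demands actually experience, the statement is
false when $m=2$. For this true delay, and service times with bounded second
moments, a clocked variant of the policy achieves a heavy-load factor
arbitrarily close to $\frac{9\pi}{8}\beta^2m^2$, without Xu's estimate. Here
$\beta$ is the Euclidean traveling salesperson constant, and the factor is
numerically about $1.8\,m^2$.
\end{abstract}

\section{Introduction}

Consider $n$ vehicles that serve demands appearing at random times and places
in a planar region. There are $m$ classes of demands, and class $\alpha$
carries a weight $c_\alpha$ that reflects its urgency. A routing policy is
judged by $c_1D_1+\cdots+c_mD_m$, where $D_\alpha$ is the mean time that a
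demand of class $\alpha$ spends in the system. We are interested in heavy
load, where on-site service leaves the vehicles very little time to travel.

With one class, this is the dynamic traveling repairperson problem of
Bertsimas and van Ryzin~\cite{BvR91,BvR93}, studied further
in~\cite{Xu,PFB,CCY}. The problem with $m$ classes and $n$ vehicles is due to
Pavone, Smith, Bullo and Frazzoli~\cite{PSBF}; see~\cite{SPBF} for the journal
version. Their Separate Queues (SQ) policy repeatedly draws a class at random
and tours its outstanding demands, much like a random polling
system~\cite{KL}. Their main result \cite[Theorem~4.3]{PSBF} is that SQ is
within a factor $2m^2$ of optimal in heavy load. The lower bound feeds an
estimate of Xu~\cite{Xu} into a linear program with $2^m-1$ constraints. The
upper bound uses a lemma that tours are large, a comparison of three dynamical
systems, and the spectrum of a matrix and of its perturbation. We know of no
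later simplification.

One step of that argument affects the meaning of the result. Little's law is
applied to queue lengths sampled when a class is selected, whereas the law
concerns time averages. We call the resulting quantity the \emph{sampled
delay}. It can differ from the true delay because long tours receive more
arrivals than short ones, an effect familiar from polling
models~\cite{KL,CCY}.

This paper makes two contributions. The first is a short proof of what the
argument of~\cite{PSBF} establishes: given Xu's estimate, the sampled delay of
SQ is at most $2m^2$ times the optimal cost in heavy load, for any number of
vehicles and any rates, weights and service times. For the lower bound it is
enough to treat one class at a time. For the upper bound we rescale the mean
queue lengths so that, at each step, all of them move toward the same number,
the mean duration of that step. Their maximum then contracts. The whole proof
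consists of Theorems~\ref{thm:lower}, \ref{thm:queue} and~\ref{thm:main}.

The second contribution is a correction. We do not prove
\cite[Theorem~4.3]{PSBF} for the true delay, because in that reading it is
false: with two classes, SQ has no guarantee independent of the rates and
weights (Theorem~\ref{thm:counter}). A guarantee of order $m^2$ is restored by
serving each class in small pieces on a clock, provided that service times
have bounded second moments (Theorem~\ref{thm:clock}). Neither result uses
Xu's estimate.

Section~\ref{sec:background} fixes the model, and Sections~\ref{sec:lower}
and~\ref{sec:SQ} give the short proof. Section~\ref{sec:true}, on which that
proof does not depend, treats the true delay.

\section{Background and Problem Statement}
\label{sec:background}

In this section we recall one fact about tours and set up the notation.

\subsection{The Euclidean Traveling Salesperson Problem}

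Let $Q$ consist of $N$ independent uniform points in a bounded planar set $R$
of area $|R|>0$, and let $\TSP(Q)$ be the length of a shortest tour of $Q$.
The ratio $\TSP(Q)/\sqrt N$ is bounded by a constant depending only on $R$,
and tends almost surely to $\beta\sqrt{|R|}$, where $\beta$ is an absolute
constant~\cite{BHH,Steele}. Numerically, $\beta\approx0.712$~\cite{PM}. By
bounded convergence, for each $b>\beta$ there is $C_0=C_0(b,R)$ such that
\begin{equation}
\label{eq:tsp}
\E[\TSP(Q)]\le b\sqrt{|R|\,\E[N]}+C_0
\end{equation}
for every fixed $N\ge0$. By Jensen's inequality, \eqref{eq:tsp} also holds for
random $N$, if the points are independent and uniform given $N$.

\subsection{Problem Statement}

There are $n$ vehicles of maximum speed $v$ and a compact environment $\env$
of area $|\env|>0$. The demands of class $\alpha$, or $\alpha$-demands, form a
Poisson process of rate $\lambda_\alpha$. Each has a uniform location in
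$\env$, where a vehicle must stop for a service time of mean $\bar s_\alpha$.
All these random quantities are independent, and the system starts empty. The
load factor is $\varrho:=\frac1n\sum_\alpha\lambda_\alpha\bar s_\alpha<1$.

Let $\Pi$ be the set of causal, stationary and stable policies, where stable
means that the expected number of outstanding demands is bounded in time. A
policy may keep an internal state, such as its current tour or a cyclic timer.
For $P\in\Pi$, let $D_\alpha(P)$ be the steady-state mean time from the
arrival of an $\alpha$-demand to the end of its service. By Little's law, the
time-average expected number of outstanding $\alpha$-demands is
$\bar N_\alpha=\lambda_\alpha D_\alpha(P)$. Given weights $c_\alpha>0$ with
sum $1$, put
\[
D(P):=\sum_{\alpha=1}^m c_\alpha D_\alpha(P),\qquad
D^*:=\inf_{P\in\Pi}D(P),\qquad
G:=\frac{|\env|}{n^2v^2(1-\varrho)^2}.
\]
An unstable policy is assigned infinite cost.

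\emph{Heavy load} means $\varrho\to1^-$, with $\env,n,v,m$ and the weights
fixed, and with the rates in an arbitrary fixed compact subset of
$(0,\infty)$. The means $\bar s_\alpha\le n/\lambda_\alpha$ are then bounded.
The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit.

\section{Lower Bound in Heavy Load}
\label{sec:lower}

In this section we bound the delay of each class on its own. An
\emph{$\alpha$-leg} is the segment joining two $\alpha$-demands that one
vehicle serves with no other $\alpha$-demand in between. Let $\bar d_\alpha$
be the long-run mean length of an $\alpha$-leg. We call $\gamma>0$ a
\emph{spacing constant} if, in heavy load and uniformly over $P\in\Pi$,
\begin{equation}
\label{eq:spacing}
\bar d_\alpha\ge(\gamma-o(1))\sqrt{\frac{|\env|}{\bar N_\alpha+n}}
\qquad\text{for each }\alpha.
\end{equation}

\emph{Xu's estimate} \cite[p.~23]{Xu}, in the form used in
\cite[Eq.~(8)]{PSBF}, gives~\eqref{eq:spacing} with $\gamma=\beta/\sqrt2$,
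even without the term $n$. It concerns a single stream of demands, and it is
the external input that our proof shares with~\cite{PSBF}.

\begin{theorem}[Lower bound]
\label{thm:lower}
If $\gamma$ is a spacing constant, then in heavy load
\[
D^*\ge(\gamma^2-o(1))\,G\sum_{\alpha=1}^m c_\alpha\lambda_\alpha .
\]
\end{theorem}

\begin{proof}
Under a stable policy, a fraction $\varrho$ of the fleet's time is spent on
site. By the triangle inequality, the fleet travels at least the total length
of the $\alpha$-legs. Hence $\lambda_\alpha\bar d_\alpha\le nv(1-\varrho)$,
and~\eqref{eq:spacing} gives
\[
\lambda_\alpha D_\alpha(P)+n=\bar N_\alpha+n
\ge(\gamma^2-o(1))\,G\lambda_\alpha^2 .
\]
Multiply by $c_\alpha/\lambda_\alpha$, sum over $\alpha$, and use
$G\to\infty$.
\end{proof}

We have not verified Xu's estimate, and we name it as a hypothesis wherever it
is used.\footnote{We suspect, but do not prove here, that a policy which
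postpones the few demands requiring the longest detours can beat the constant
$\beta/\sqrt2$ slightly. This is one reason for keeping $\gamma$ as a
parameter.} A reader who accepts it may skip the next lemma, which supplies a
smaller constant unconditionally. That constant goes back to~\cite{BvR93}.

\begin{lemma}[Elementary spacing constant]
\label{lem:spacing}
The number $\gamma_0:=2/(3\sqrt\pi)$ is a spacing constant.
\end{lemma}

\begin{proof}
Charge each $\alpha$-leg to the endpoint that arrived later. At that arrival,
the other endpoint is either outstanding or is the last $\alpha$-demand
completed by some vehicle. Poisson arrivals see time averages~\cite{Wolff}, so
an arrival finds on average at most $\bar N_\alpha+n$ such candidates. Its
location is uniform and independent of theirs. Thus it is charged, on average,
with at most $\pi r^2(\bar N_\alpha+n)/|\env|=:r^2/r_0^2$ legs of length at
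most $r$. By stability there is one leg per arrival in the long run. Therefore
\[
\bar d_\alpha\ge\int_0^{r_0}\Bigl(1-\frac{r^2}{r_0^2}\Bigr)dr
=\frac{2r_0}{3}=\gamma_0\sqrt{\frac{|\env|}{\bar N_\alpha+n}}.\qedhere
\]
\end{proof}

\section{Separate Queues Policy}
\label{sec:SQ}

In this section we prove the factor $2m^2$ for the sampled delay. The SQ
policy of~\cite{PSBF} uses a probability vector $\mathbf p=(p_1,\dots,p_m)$
with positive entries, and a fixed partition of $\env$ into $n$ regions of
equal area, one per vehicle.

\begin{quote}
\textbf{Separate Queues (SQ) Policy.} Each vehicle repeats the following
iteration in its own region.
\begin{enumerate}
\item Draw a class according to $\mathbf p$, independently of the past.
\item Serve the demands of that class that are outstanding now, if any, along
a shortest tour entered at the nearest demand.
\item If the region holds no demand of any class, head for its median until
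one arrives.
\end{enumerate}
\end{quote}

In~\cite{PSBF} a draw of an empty queue is repeated, and the analysis neglects
this event. We count every draw as an iteration, possibly of length zero. The
vehicles move in exactly the same way, and the selected class is now exactly
independent of the queue lengths, as the computation in~\cite{PSBF} requires.

\subsection{Queue Lengths under the SQ Policy}

Fix a region. Let $\bar N_{\alpha,i}$ be the expected number of
$\alpha$-demands in it at the start of iteration $i$, and let $\bar T_i$ be
the expected duration of that iteration.

\begin{theorem}[Sampled queue length]
\label{thm:queue}
For each $b>\beta$ there is $C=O(1)$ such that, for every $\varrho<1$ and
every class $\alpha$,
\[
\limsup_{i\to\infty}\frac{np_\alpha}{\lambda_\alpha}\bar N_{\alpha,i}
\le u^*:=X+\frac{2C}{1-\varrho},
\qquad\text{where }
X:=b^2G\Bigl(\sum_{j=1}^m\sqrt{\lambda_jp_j}\Bigr)^2 .
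\]
\end{theorem}

\begin{proof}
Iteration $i$ removes the $\alpha$-demands present at its start with
probability $p_\alpha$. It ends at a stopping time, so by Wald's identity it
brings $\lambda_\alpha\bar T_i/n$ new ones on average. In terms of
$u_{\alpha,i}:=np_\alpha\bar N_{\alpha,i}/\lambda_\alpha$, this reads
\begin{equation}
\label{eq:average}
u_{\alpha,i+1}=(1-p_\alpha)\,u_{\alpha,i}+p_\alpha\bar T_i .
\end{equation}
The policy has not yet used the locations or service times of the waiting
demands. Given the queue lengths, these are therefore still independent with
their original laws, and~\eqref{eq:tsp} yields
\begin{equation}
\label{eq:duration}
\bar T_i\le\sum_{j=1}^m p_j\Bigl(\bar s_j\bar N_{j,i}
+\frac bv\sqrt{|\env|\bar N_{j,i}/n}\Bigr)+C .
\end{equation}
Here $C:=(C_0+\operatorname{diam}\env)/v+n/\sum_j\lambda_j$ also covers the
trip to the first demand and the wait in step~3.

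Let $U_i:=\max\{u^*,u_{1,i},\dots,u_{m,i}\}$. Substitute
$\bar N_{j,i}\le\lambda_jU_i/(np_j)$ in~\eqref{eq:duration}, and then use
$\sqrt{XU_i}\le(X+U_i)/2$:
\[
\bar T_i\le\varrho U_i+(1-\varrho)\sqrt{XU_i}+C
\le U_i-\frac{1-\varrho}{2}\,(U_i-u^*).
\]
Now~\eqref{eq:average} gives
\[
0\le U_{i+1}-u^*\le
\Bigl(1-\frac{1-\varrho}{2}\min_\alpha p_\alpha\Bigr)(U_i-u^*),
\]
so $U_i\to u^*$.
\end{proof}

\begin{remark}[Relation to the proof in~\cite{PSBF}]
With $b=\beta$ and $C=0$, Eqs.~\eqref{eq:average} and~\eqref{eq:duration} give
the recursion \cite[Eq.~(11)]{PSBF}. The last paragraph above works from any
initial condition, so it proves \cite[Theorem~4.2]{PSBF} as stated and
replaces the whole appendix of that paper. That appendix also bounds the
square root by a linear function, but only to obtain boundedness. Taking the
tangent at $X$, and using the standard device of a weighted maximum
norm~\cite{BT}, gives boundedness and the limiting bound together.
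\end{remark}

\subsection{Sampled Delay of the SQ Policy in Heavy Load}

The \emph{sampled delay} is the expression used for the cost of SQ in
\cite[Section~4.2]{PSBF}, namely
\[
\widehat D(\SQ):=\sum_{\alpha=1}^m c_\alpha
\Bigl(\frac{n}{\lambda_\alpha}\limsup_{i\to\infty}\bar N_{\alpha,i}
+\bar s_\alpha\Bigr).
\]
If the regions give different values, we take the largest.

\begin{theorem}[SQ policy performance, sampled delay]
\label{thm:main}
Let $p_\alpha=c_\alpha$ for all $\alpha$, and let $\gamma$ be a spacing
constant. Then in heavy load, whatever the rates, weights, service times and
number of vehicles,
\[
\limsup_{\varrho\to1^-}\frac{\widehat D(\SQ)}{D^*}
\le\frac{\beta^2}{\gamma^2}\,m^2 .
\]
Given Xu's estimate, the factor is $2m^2$. Unconditionally, it is at most
$\frac{9\pi}{4}\beta^2m^2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:queue} and the Cauchy--Schwarz inequality,
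\[
\widehat D(\SQ)\le m\,b^2G\Bigl(\sum_{j=1}^m\sqrt{c_j\lambda_j}\Bigr)^2+o(G)
\le b^2m^2G\sum_{j=1}^m c_j\lambda_j+o(G).
\]
Divide by the bound of Theorem~\ref{thm:lower}, let $\varrho\to1^-$, and then
let $b\downarrow\beta$. The two stated factors correspond to
$\gamma=\beta/\sqrt2$ and $\gamma=\gamma_0$.
\end{proof}

The choice $p_\alpha=c_\alpha$ and this use of Cauchy--Schwarz are
from~\cite{PSBF}.

\section{Discussion of the True Delay}
\label{sec:true}

In this section we show that $\widehat D(\SQ)$ cannot be replaced by $D(\SQ)$
in Theorem~\ref{thm:main}. The obstacle is that one long tour of an
unimportant class blocks all other classes. We first give a policy that avoids
this, and then compare SQ with it.

\subsection{The Clocked Policy}

The following is a multi-class, clock-driven form of the subdivision policies
in~\cite{BvR93,PFB}. Fix $\delta>0$, and set
\[
h:=\delta G,\qquad
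K_\alpha:=\bigl\lceil\beta^2m^2\lambda_\alpha/\delta\bigr\rceil+1 .
\]
For each $\alpha$, cut each vehicle's region into $K_\alpha$ cells of equal
area. Only finitely many values of $K_\alpha$ occur in heavy load, and we fix
one partition for each value. We also fix a base point in each region.

\begin{quote}
\textbf{Clocked Separate Queues (CSQ) Policy.} In each region:
\begin{enumerate}
\item At time $kh$, $k=1,2,\dots$, form a \emph{job}. For each $\alpha$, it
contains the $\alpha$-demands in cell $k\bmod K_\alpha$ that belong to no
earlier job.
\item Execute the jobs in order. Within a job, serve each class by its own
shortest tour through its demands and the base point.
\end{enumerate}
\end{quote}

\begin{theorem}[CSQ policy performance, true delay]
\label{thm:clock}
Suppose that the second moments of the service times stay bounded in heavy
load. For each $\eps>0$ there is $\delta>0$ such that, for $\varrho$ close
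enough to $1$, CSQ is stable and
\begin{equation}
\label{eq:clock}
D_\alpha(\CSQ)\le(1+\eps)\frac{\beta^2m^2}{2}\,G\lambda_\alpha
\qquad\text{for each }\alpha.
\end{equation}
Consequently,
$\limsup_{\varrho\to1^-}D(\CSQ)/D^*\le(1+\eps)\frac{9\pi}{8}\beta^2m^2$.
\end{theorem}

\begin{proof}
Let $S_k$ be the duration of job $k$. For each class, distinct jobs collect
arrivals from disjoint parts of space-time, so the $S_k$ are independent. For
$k\ge\max_\alpha K_\alpha$, job $k$ contains a Poisson number of
$\alpha$-demands, of mean $\lambda_\alpha h/n$, uniform in a cell of area
$|\env|/(nK_\alpha)$. For these $k$, Eq.~\eqref{eq:tsp} gives
\[
\varrho h\le\E[S_k]\le\varrho h+(1-\varrho)h
\sum_{\alpha=1}^m b\sqrt{\frac{\lambda_\alpha}{\delta K_\alpha}}+O(1).
\]
Since $\delta K_\alpha\ge\beta^2m^2\lambda_\alpha+\delta$, we can fix
$b>\beta$ and $\eta>0$ so that the sum is at most $1-2\eta$. As
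$(1-\varrho)h\to\infty$, eventually $\E[S_k]\le h-\eta(1-\varrho)h$.

The on-site part of $S_k$ is compound Poisson with variance $O(h)$. The travel
part has second moment $O(h)$, because a tour of $N$ points has length
$O(\sqrt N)$. Thus $\Var S_k=O(h)$. Since $(1-\varrho)^2h^2=O(h)$, also
$\E[(S_k-h)^2]=O(h)$.

The time $W_k$ for which job $k$ waits satisfies $W_{k+1}=(W_k+S_k-h)^+$.
Squaring, as in Kingman's bound~\cite{Kingman}, we get
\[
\E[W_{k+1}^2]\le\E[W_k^2]-2\eta(1-\varrho)h\,\E[W_k]+O(h).
\]
Summing over $k$ shows that the long-run average of $\E[W_k]$ is
$O(1/(1-\varrho))=o(G)$. With $L:=\prod_\alpha K_\alpha$, the duration
$S_{k+L}$ stochastically dominates $S_k$, and has the same law once
$k\ge\max_\alpha K_\alpha$. By induction from $W_1=0$, the wait $W_{k+L}$
stochastically dominates $W_k$. So the waits increase in law to a periodic
steady state with finite means, and CSQ is stable.

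An $\alpha$-demand waits $K_\alpha h/2$ on average for its job to be formed.
It then waits $W_k$, which is independent of the contents of that job, and is
finished within a further $S_k$. If $Y$ is the Poisson number of
$\alpha$-demands in the job, the mean of this last term per demand is
\[
\frac{\E[YS_k]}{\E[Y]}\le\E[S_k]+\sqrt{\frac{\Var S_k}{\E[Y]}}\le h+O(1),
\]
by Cauchy--Schwarz and $\Var Y=\E[Y]$. Altogether,
\[
D_\alpha(\CSQ)\le\frac{K_\alpha h}{2}+h+o(G)
\le\Bigl(\frac{\beta^2m^2\lambda_\alpha}{2}+2\delta+o(1)\Bigr)G .
\]
This gives~\eqref{eq:clock} for small $\delta$. The last claim follows from
Theorem~\ref{thm:lower} and Lemma~\ref{lem:spacing}.
\end{proof}

\begin{remark}[Size of the factor]
For small $\eps$, the factor is below $2m^2$ provided that
$\beta<4/(3\sqrt\pi)\approx0.752$. The numerical value of $\beta$ satisfies
this and gives $1.8\,m^2$, but we know of no proof of the inequality. The
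bound $\beta<0.8810$ of Dong and Cao~\cite{DC} gives $2.75\,m^2$. Given Xu's
estimate, the factor is $(1+\eps)m^2$.
\end{remark}

\subsection{Unfavorable Conditions for the SQ Policy}

\begin{theorem}[No uniform guarantee for the true delay of SQ]
\label{thm:counter}
Let $\env$ be the unit square, $n=v=1$ and $m=2$. For $M\ge1$, take
\[
(\lambda_1,\lambda_2)=(1,M),\qquad
(c_1,c_2)=\Bigl(\frac{M}{M+1},\frac{1}{M+1}\Bigr),
\]
and deterministic service times $\bar s_\alpha=\varrho/(2\lambda_\alpha)$.
For every choice of $\mathbf p$, even one that depends on $\varrho$,
\[
\liminf_{\varrho\to1^-}\frac{D(\SQ)}{D^*}\ge\frac{M}{9216\,\beta^2}.
\]
In particular, the ratio exceeds $2m^2=8$ when $M$ is large.
\end{theorem}

\begin{proof}
We may assume that SQ is stable. Consider a tour of $k\ge1$ demands. Each of
them is reached from one of $k$ points: the other demands, or the vehicle's
starting position. It lies within distance $r$ of one of these with
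probability at most $k\pi r^2$. So the expected travel per demand is at least
\[
\int_0^\infty(1-k\pi r^2)^+\,dr=\frac{2}{3\sqrt{\pi k}}\ge\frac1{3\sqrt k}.
\]

Call a tour of class $2$ \emph{long} if it has more than
$k_0:=M^2/(36(1-\varrho)^2)$ demands, and \emph{short} otherwise. Short tours
need expected travel at least $2(1-\varrho)/M$ per demand. The vehicle travels
for at most a fraction $1-\varrho$ of the time, so short tours serve demands
at rate at most $M/2$. Long tours therefore serve demands at rate at least
$M/2$, and their on-site service takes at least a fraction
$M\bar s_2/2=\varrho/4$ of the time.

During the first half of the on-site service of a long tour, that tour has at
least $k_0\bar s_2/2$ time left to run. This situation holds for at least a
fraction $\varrho/8$ of the time. Demands of class $1$ see time
averages~\cite{Wolff}, and must wait for the current tour to end. Hence
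\[
D_1(\SQ)\ge\frac\varrho8\cdot\frac{k_0\bar s_2}{2}
=\frac{\varrho^2MG}{1152},
\]
and $c_1\ge1/2$ gives $D(\SQ)\ge\varrho^2MG/2304$.

On the other hand, $c_1\lambda_1+c_2\lambda_2=2M/(M+1)$. So
Eq.~\eqref{eq:clock} with $\eps=1/M$ gives $D^*\le4\beta^2G$ for $\varrho$
close to $1$.
\end{proof}

\section{Conclusions}

Given Xu's estimate, the heavy-load factor $2m^2$ for the sampled delay of SQ
follows from a travel budget for each class and one scalar contraction. The
true delay of SQ admits no factor that depends on $m$ alone. When service
times have bounded second moments, a factor of order $m^2$ is recovered by
keeping the classes separate but interleaving small pieces of their tours. We
leave open the best dependence on $m$ for policies of this kind.

\end{document}
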